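\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\out}{out}
\setlist[enumerate]{label={\normalfont(\roman*)}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
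\newtheorem{remark}[theorem]{Remark}

\title{The Exact Memory Cost of Separate Projections in\\
Multi-Stage Stochastic Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent algorithm of B\`ui for multi-stage stochastic variational
inequalities calls the resolvent of each cost operator and the
projector onto each constraint set separately, at the price of one
extra multiplier per scenario. We determine how much of this storage
is unavoidable. For every scenario tree and every prescribed family
of subspaces containing the normals to the constraint sets, the
projectors raise the least dimension of a fixed point iteration by
exactly the largest weight of an independent set in an explicit
matroid on the scenarios. The lower bound allows nonlinear
operations, branching, and any finite number of calls per iteration.
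It is attained by a globally convergent method, which needs only one
call per operator when the subspaces are coordinate subspaces. In
contrast, a method which calls each operator once through fixed
linear formulas must pay for every scenario, and its overhead can be
larger by an arbitrary factor.
\end{abstract}

\section{Introduction}
\label{sec:1}

We study the storage requirements of decomposition methods for the
equilibrium problem of \cite{Bui}, which is a set-valued form of the
stochastic variational inequality of Rockafellar and Wets
\cite{RW17}. The decision process is that of \cite{RW91}.

\begin{model}
\label{m:1}
Let $\Xi$ be a set of $m\geq1$ scenarios
$\xi=(\xi_{[1]},\ldots,\xi_{[N]})$ with probabilities $\pi(\xi)>0$.
The decision at stage $k\in\{1,\ldots,N\}$ lies in $\RR^{d_k}$, where
$d_k\geq1$, and we assume that $d=d_1+\cdots+d_N\geq2$. Write
$\xi\sim_k\eta$ if $\xi$ and $\eta$ have the same first $k-1$
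components. The classes of $\sim_k$ are the \emph{stage-$k$ nodes}.
Let $\HH$ be the space of mappings
$x=(x_{[1]},\ldots,x_{[N]})\colon\Xi\to\RR^d$ with the expectation
scalar product, and let $\VV$ be the subspace of those $x$ for which
each $x_{[k]}$ is constant on each stage-$k$ node.

A \emph{variable} is a triple $(k,S,l)$, where $S$ is a stage-$k$
node and $l\in\{1,\ldots,d_k\}$. An element of $\VV$ thus assigns one
real number to each variable. The variable \emph{belongs} to the
scenarios in $S$, and it is \emph{private} if $S$ is a singleton. We
denote by $P(\xi)$ the coordinate subspace of $\RR^d$ that
corresponds to the private variables of $\xi$.
\end{model}

\begin{problem}
\label{prob:1}
In Model~\ref{m:1}, fix vector subspaces $(U(\xi))_{\xi\in\Xi}$ of
$\RR^d$. An \emph{instance} consists, for each $\xi\in\Xi$, of a
maximally monotone operator $A(\xi,\cdot)$ on $\RR^d$ and a nonempty
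closed convex set $C(\xi)\subset\RR^d$ such that
\begin{equation}
\label{e:U}
\ran(\Id-\proj_{C(\xi)})\subset U(\xi).
\end{equation}
A \emph{solution} is a pair $(x,v^*)\in\VV\times\VV^\perp$ such that
\begin{equation}
\label{e:1}
(\forall\xi\in\Xi)\quad
-v^*(\xi)\in A(\xi,x(\xi))+N_{C(\xi)}x(\xi).
\end{equation}
\end{problem}

Condition \eqref{e:U} comes from \cite{Bui}. The choice
$U(\xi)=\RR^d$ allows every constraint set. The choice $U(\xi)=\{0\}$
describes a constraint which is absent or has been merged with the
cost operator.

Progressive hedging \cite{RS19,RW91} carries $\dim\HH$ real numbers
from one iteration to the next, but it needs the resolvents of the
sums $A(\xi,\cdot)+N_{C(\xi)}$. The algorithm of \cite{Bui} needs
only $J_{\gamma A(\xi,\cdot)}$ and $\proj_{C(\xi)}$. In exchange it
keeps a multiplier in each $U(\xi)$, so that, under full activation,
it carries $\dim\HH+\sum_{\xi}\dim U(\xi)$ numbers. It is remarked in
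\cite{Bui} that the separation calls for additional variables and
that small subspaces $U(\xi)$ are advantageous. We ask how many
additional variables are really needed, and how this number depends
on the tree and on the subspaces.

To state the answer, call $B\subset\Xi$ \emph{independent} if there
exist vectors $e_\xi\in U(\xi)$, for $\xi\in B$, such that the
functionals $x\mapsto\scal{x(\xi)}{e_\xi}$ are linearly independent
on $\VV$. These sets form a Rado matroid \cite{Rado}. For every
$B\subset\Xi$, set
\begin{equation}
\label{e:D}
D(B)=\dim\VV^\perp+\sum_{\xi\in\Xi}\dim P(\xi)
+\sum_{\xi\in B}w(\xi),
\quad\text{where}\quad
w(\xi)=\dim\bigl(U(\xi)\cap P(\xi)^\perp\bigr),
\end{equation}
and define
\begin{equation}
\label{e:Dstar}
D^\star=\max\{D(B)\mid B\text{ is independent}\}.
\end{equation}
We establish the following results; see Theorem~\ref{t:1} for the
precise statement.
\begin{enumerate}[label={\bfseries R\arabic*}]
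\item
No fixed point iteration for Problem~\ref{prob:1} has dimension less
than $D^\star$, even if it is nonlinear and calls each resolvent and
each projector many times per iteration.
\item
Some globally convergent iteration has dimension $D^\star$. Since the
same formula gives $D(\varnothing)$ when the constraints are merged
with the costs, the price of separate projections is exactly the
largest weight $\sum_{\xi\in B}w(\xi)$ of an independent set.
\item
For iterations which call each operator once through fixed linear
formulas, the price is the total weight $\sum_{\xi\in\Xi}w(\xi)$.
\end{enumerate}
For instance, with one stage and $m\geq d$ unstructured constraint
sets, the projectors cost $md$ numbers to a linear method, whereas
their true cost is $d^2$.

Section~\ref{sec:2} reviews earlier work, and Section~\ref{sec:3}
specifies the class of methods and states the main theorem. Its lower
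bounds are proved in Section~\ref{sec:4} and its upper bounds in
Section~\ref{sec:5}. In Section~\ref{sec:6} we evaluate $D^\star$ for
several standard models.

\section{Earlier work and our approach}
\label{sec:2}

The dimension of a splitting method is known as its \emph{lifting}.
Ryu \cite{Ryu} proved that no fixed point encoding built from
additions, scalar multiplications, and finitely many resolvent calls
can find a zero of a sum of three monotone operators with a single
stored vector. Malitsky and Tam \cite{MT} showed that $n-1$ vectors
are necessary and sufficient for $n\geq2$ operators when each
resolvent is called once. Extensions cover resolvent parameters and
linear compositions \cite{ABT} as well as forward steps \cite{MBG},
and many methods with minimal lifting are now available
\cite{BCN,Tam,XZ}. The closest to our setting are those of Barkley
and Bassett \cite{BB}, in which each operator acts on a subset of the
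coordinates and a coordinate seen by $n\geq2$ resolvents is stored
$n-1$ times. They apply these methods to multi-stage stochastic
programming and point out that the lifting in \cite{Bui} is not
minimal.

The lower bounds just cited concern linear methods, and each resolvent
in them belongs to an arbitrary maximally monotone operator. They do
not settle our question, for two reasons. First, the algorithm of
\cite{Bui} is a projective splitting method \cite{CE}, whose update
is nonlinear. Second, a normal cone operator is not arbitrary. Its
values can be rescaled, so Carath\'eodory's theorem can set all
constraint multipliers to zero outside an independent set. This
sparsity is familiar from the bounds on the number of support
constraints in scenario optimization \cite{CC,SFM}. To our knowledge,
its effect on lifting has not been studied. We show that it lowers
the least dimension, that linear methods cannot use it, and that no
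further saving is possible.

Our lower bound starts from an idea of \cite{Ryu}, namely to alter an
operator away from the points at which it was evaluated. This shows
that, at a fixed point, each cost operator and each constraint with a
nonzero multiplier must have been evaluated exactly at the solution.
We then build an open family of instances in which all the
constraints of a given independent set have nonzero multipliers. A
dimension count, in the style of parametric transversality arguments,
shows that a small state space cannot produce so many exact
evaluations on all these instances.

For the upper bound we keep multipliers for one independent set only.
In the convergent method, the iteration for a fixed set is the
complete graph splitting of \cite{BCN,Tam}, applied coordinatewise as
in \cite{BB}. The remaining constraints enter through forward steps
on squared distance functions, as in \cite{BB,DY}. We add a test
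which discards an unsuitable set after finitely many iterations.

\section{Counting memory}
\label{sec:3}

Our notation follows \cite{BC}; in particular, $J_M=(\Id+M)^{-1}$ is
the resolvent of $M$. Let $\Lambda$ be the set of variables. We
identify $\VV$, as a vector space, with $X=\RR^\Lambda$, and we give
$X$ and $\RR^d$ their standard scalar products. The symbol
$\VV^\perp$ always denotes the orthogonal complement in $\HH$.

Condition \eqref{e:U} means that $C(\xi)=K(\xi)+U(\xi)^\perp$, where
$K(\xi)=C(\xi)\cap U(\xi)$. Projecting onto $C(\xi)$ is therefore
equivalent to projecting onto $K(\xi)$ within $U(\xi)$. We attach to
each scenario a \emph{cost index} $\xi$ and a \emph{constraint index}
$\xi'$, and we set
\begin{equation}
\begin{aligned}
X_\xi&=\RR^d,& R_\xi x&=x(\xi),& M_\xi&=\pi(\xi)A(\xi,\cdot),\\
X_{\xi'}&=U(\xi),& R_{\xi'}x&=\proj_{U(\xi)}x(\xi),&
M_{\xi'}&=N_{K(\xi)},
\end{aligned}
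\end{equation}
where the normal cone is taken in $U(\xi)$. Each adjoint
$R_i^*\colon X_i\to X$ is an isometry. For $B\subset\Xi$, put
$I_B=\Xi\cup\{\xi'\mid\xi\in B\}$. A \emph{Kuhn--Tucker pair} is a
pair $(x,(y_i^*)_{i\in I_\Xi})$ such that
\begin{equation}
\label{e:KT}
(\forall i\in I_\Xi)\;\;y_i^*\in M_i(R_ix)
\qquad\text{and}\qquad
\sum_{i\in I_\Xi}R_i^*y_i^*=0.
\end{equation}
It is \emph{supported by $B$} if $y_{\xi'}^*=0$ for every
$\xi\notin B$. A pair $(x,v^*)$ is a solution if and only if there is
a Kuhn--Tucker pair $(x,y^*)$ such that
\begin{equation}
\label{e:v}
(\forall\xi\in\Xi)\quad v^*(\xi)=-(y_\xi^*+y_{\xi'}^*)/\pi(\xi).
\end{equation}
For arbitrary $x$ and $y^*$ we write
$\out(x,y^*)=(x,\proj_{\VV^\perp}v^*)$, where $v^*$ is given by
\eqref{e:v} and missing components of $y^*$ are read as $0$.

\begin{definition}
\label{d:1}
A \emph{scheme} has a state space which is a disjoint union of
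countably many Euclidean spaces $\St_\kappa$. We call $\kappa$ the
\emph{mode} and $\sup_\kappa\dim\St_\kappa$ the \emph{memory}. It
also has countably many \emph{query rules}. Each rule consists of an
index $i\in I_\Xi$ and a locally Lipschitz mapping from an open
subset of some product
$\St_\kappa\times X_{i_1}\times\cdots\times X_{i_{j-1}}$ to
$X_i\times\left]0,+\infty\right[$.

An iteration from a state $z$ runs as follows. Having received the
answers $y_1,\ldots,y_{j-1}$, the scheme does one of two things.
\begin{itemize}
\item
It selects a rule, with index $i_j$, which is defined at
$(z,y_1,\ldots,y_{j-1})$ and has value $(s_j,\gamma_j)$ there. It
then receives the answer $y_j=J_{\gamma_jM_{i_j}}s_j$.
\item
It stops, and returns a new state and an \emph{output} in
$\VV\times\VV^\perp$.
\end{itemize}
These decisions, the new state, and the output are arbitrary
functions of $z$ and of the answers received. The scheme may depend
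on Model~\ref{m:1} and on $(U(\xi))_{\xi\in\Xi}$, but not on the
instance. On a solvable instance, every iteration must stop. A state
is \emph{stationary} if its iteration returns it. The scheme is:
\begin{enumerate}
\item
\emph{exact} if every solvable instance has a stationary state and,
on every instance, the output at each stationary state is a solution;
\item
\emph{convergent} if, on every solvable instance and from every
initial state, the mode is eventually constant, the states converge
to a stationary state, and the outputs converge to a solution;
\item
\emph{frugal} if each index is queried once per iteration (a query in
the space $\{0\}$ is void and may be skipped);
\item
\emph{linear} if it is frugal, it has a single mode, the order of the
queries and the parameters $\gamma_j$ are fixed, and each $s_j$ is a
fixed linear function of $(z,y_1,\ldots,y_{j-1})$.
\end{enumerate}
\end{definition}

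Exactness is the fixed point encoding property in the form used in
\cite{MT}. As in that literature, we count only what is carried
between iterations. Definition~\ref{d:1} accommodates adaptive step
sizes, line searches, and inner loops with stopping tests. With full
activation and constant parameters, the algorithm of \cite{Bui} is a
linear scheme in our sense, since only the queries are required to be
linear. For a periodic activation rule, one may regard a whole period
as a single iteration.

\begin{theorem}
\label{t:1}
Consider Problem~\ref{prob:1}, and let $D$ and $D^\star$ be given by
\eqref{e:D} and \eqref{e:Dstar}.
\begin{enumerate}
\item\label{t:1i}
Every scheme which is exact or convergent has memory at least
$D^\star$.
\item\label{t:1ii}
There is an exact frugal scheme with finitely many modes and memory
$D^\star$.
\item\label{t:1iii}
There is an exact convergent scheme with memory $D^\star$. It can be
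chosen frugal if every $U(\xi)$ is a coordinate subspace, for
instance $\RR^d$ or $\{0\}$.
\item\label{t:1iv}
The least memory of an exact linear scheme is $D(\Xi)$.
\end{enumerate}
\end{theorem}

The proof uses the following objects, which depend on a set
$B\subset\Xi$. Let $G_B=\bigoplus_{i\in I_B}X_i$ and
$R\colon X\to G_B\colon x\mapsto(R_ix)_{i\in I_B}$. This operator is
injective. Set
\begin{equation}
Z_B(\xi)=
\begin{cases}
P(\xi)\cap U(\xi)^\perp,&\text{if }\xi\in B;\\
P(\xi),&\text{if }\xi\notin B,
\end{cases}
\qquad\text{and}\qquad
Z_B=\sum_{\xi\in\Xi}R_\xi^*\bigl(Z_B(\xi)\bigr)\subset X.
\end{equation}
Finally, let $Q_\xi=\proj_{Z_B(\xi)}$, let $Q_{\xi'}=0$, and let $Q$
be the block diagonal projector on $G_B$ with these blocks.

\begin{lemma}
\label{l:1}
Let $B\subset\Xi$.
\begin{enumerate}
\item\label{l:1i}
$D(B)=\dim G_B-\dim X+\dim Z_B$ and $\dim\ran Q=\dim Z_B$.
\item\label{l:1ii}
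$\ker R^*\subset\ker Q$, and $Rx=R(\proj_{Z_B^\perp}x)+QRx$ for every
$x\in X$.
\item\label{l:1iii}
If $P(\xi)\neq\RR^d$, there is a scenario $\eta(\xi)\neq\xi$ to which
all the nonprivate variables of $\xi$ belong.
\item\label{l:1iv}
If $B$ is a maximal independent set and $\xi\notin B$, then
$U(\xi)\subset P(\xi)^\perp$.
\item\label{l:1v}
Every solvable instance has a Kuhn--Tucker pair supported by some
maximal independent set.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:1i}: The sum defining $Z_B$ is orthogonal,
$\dim G_B-\dim X=\dim\VV^\perp+\sum_{\xi\in B}\dim U(\xi)$, and
$\dim(P(\xi)\cap U(\xi)^\perp)=\dim P(\xi)-\dim U(\xi)+w(\xi)$.

\ref{l:1ii}: If $u\in Z_B(\xi)$, then $RR_\xi^*u$ has component $u$
at the index $\xi$ and component $0$ elsewhere. Hence
$\ran Q\subset\ran R$, which gives the first claim. Since
$\proj_{Z_B}=\sum_\xi R_\xi^*Q_\xi R_\xi$, we also get
$R\circ\proj_{Z_B}=QR$, which gives the second.

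\ref{l:1iii}: The nodes containing $\xi$ are nested. Choose
$\eta(\xi)$ in the smallest one which is not a singleton.

\ref{l:1iv}: Suppose that $e\in U(\xi)$ has a nonzero private
coordinate. Then $R_\xi^*e$ is nonzero at a variable which belongs to
no other scenario. Thus $B\cup\{\xi\}$ is independent, a
contradiction.

\ref{l:1v}: Let $(x,y^*)$ be a Kuhn--Tucker pair. By Carath\'eodory's
theorem for cones, there are $B_0\subset\Xi$ and numbers $t_\xi>0$
such that
$\sum_{\xi\in\Xi}R_\xi^*y_{\xi'}^*
=\sum_{\xi\in B_0}t_\xi R_\xi^*y_{\xi'}^*$
and the vectors on the right are linearly independent. In particular,
$B_0$ is independent. Replacing $y_{\xi'}^*$ by $t_\xi y_{\xi'}^*$ on
$B_0$ and by $0$ elsewhere preserves \eqref{e:KT}. Now enlarge $B_0$
to a maximal independent set.
\end{proof}

\section{Proving the lower bounds}
\label{sec:4}

Fix an independent set $B$ and unit vectors $e_\xi\in U(\xi)$ such
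that $(R_\xi^*e_\xi)_{\xi\in B}$ is linearly independent. Put
$e_\xi=0$ for $\xi\notin B$. Let $\Omega$ be the space of families
$\omega=(\omega_i)_{i\in I_B}$ of functions
$\omega_i\colon X_i\to\RR$ of the following kinds.
\begin{itemize}
\item
For a cost index, $\omega_i$ is of class $C^2$ and
$\norm{\omega_i}=\sup(|\omega_i|+\norm{\nabla\omega_i}
+\norm{\nabla^2\omega_i})<+\infty$.
\item
For a constraint index, $\omega_i$ is positively homogeneous and of
class $C^2$ off the origin, and $\norm{\omega_i}$ is the same
supremum taken over the unit sphere of $X_i$.
\end{itemize}
With the norm $\max_i\norm{\omega_i}$, $\Omega$ is a Banach space.
For $\norm{\omega}<1/2$, set
\begin{equation}
\varphi_\xi^\omega=\tfrac12\norm{\cdot-e_\xi}^2+\omega_\xi
\quad(\xi\in\Xi),
\qquad
\varphi_{\xi'}^\omega=\norm{\cdot}-\scal{e_\xi}{\cdot}+\omega_{\xi'}
\quad(\xi\in B).
\end{equation}
The function $\varphi_\xi^\omega$ is strongly convex. At a unit
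vector $u$, the Hessian of $\varphi_{\xi'}^\omega$ annihilates $u$
and is at least $\frac12\Id$ on the orthogonal complement of $u$.
Moreover, $\varphi_{\xi'}^\omega(u)+\varphi_{\xi'}^\omega(-u)>0$.
Hence $\varphi_{\xi'}^\omega$ is sublinear. It is the support
function of a compact convex set $K(\xi)\subset U(\xi)$, which lies
within Hausdorff distance $\norm{\omega}$ of the ball of $U(\xi)$
with center $-e_\xi$ and radius $1$. For
$u\in U(\xi)\smallsetminus\{0\}$, the only maximizer of
$\scal{u}{\cdot}$ over $K(\xi)$ is $\nabla\varphi_{\xi'}^\omega(u)$,
so that
\begin{equation}
\label{e:supp}
u\in N_{K(\xi)}y\quad\Longleftrightarrow\quad
y=\nabla\varphi_{\xi'}^\omega(u).
\end{equation}
The \emph{instance $\omega$} has $M_\xi=\nabla\varphi_\xi^\omega$ for
every $\xi\in\Xi$, the sets $K(\xi)$ just defined for $\xi\in B$, and
$C(\xi)=\RR^d$ for $\xi\notin B$. We denote its operators by
$M_i^\omega$.

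\begin{lemma}
\label{l:2}
There exist $\delta\in\left]0,1/2\right[$ and $\widehat x\in X$ such
that, for every $\omega$ in
$\Omega_\delta=\{\omega\in\Omega\mid\norm{\omega}<\delta\}$, the
instance $\omega$ is solvable and, for every $\xi\in B$,
$R_{\xi'}\widehat x$ is interior to $K(\xi)$ in $U(\xi)$ and every
Kuhn--Tucker pair satisfies $y_{\xi'}^*\neq0$.
\end{lemma}

\begin{proof}
By independence, there is $h\in X$ such that
$\scal{e_\xi}{R_{\xi'}h}=-1$ for every $\xi\in B$. Take
$\widehat x=th$, where $t>0$ is so small that
$\norm{R_{\xi'}\widehat x+e_\xi}^2=1-2t+t^2\norm{R_{\xi'}h}^2<1$ for
every $\xi\in B$. There is then $\varepsilon\in\left]0,1/2\right[$
such that, whenever $\norm{\omega}<\varepsilon$, each of these sets
$K(\xi)$ contains the ball with center $R_{\xi'}\widehat x$ and
radius $\varepsilon$. For such $\omega$, \eqref{e:KT} is the
optimality system of a strongly convex program with a Slater point,
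so it is solvable. Every Kuhn--Tucker pair satisfies
\[
0=\sum_{i\in I_B}\scal{y_i^*}{R_i(x-\widehat x)}
\geq\norm{x}^2-c(1+\norm{x})
+\varepsilon\sum_{\xi\in B}\norm{y_{\xi'}^*},
\]
where $c$ does not depend on $\omega$. These pairs are therefore
uniformly bounded.

If the last claim failed for every $\delta$, we could let
$\omega\to0$ and extract a cluster point. It would be a Kuhn--Tucker
pair of the instance $0$ with $y_{\xi'}^*=0$ for some $\xi\in B$. But
that instance has the pair $x=0$, $y_\xi^*=-e_\xi$,
$y_{\xi'}^*=e_\xi$, and no other. Indeed, $x$ is unique by strong
convexity. Hence $y_{\xi'}^*=\mu_\xi e_\xi$ with
$\sum_{\xi\in B}(\mu_\xi-1)R_\xi^*e_\xi=0$, which forces $\mu_\xi=1$.
\end{proof}

Call a scheme \emph{sound} if, on every solvable instance, the output
at each stationary state is a solution. Exact schemes and convergent
schemes are sound. Consider an iteration with output $(x,v^*)$. Its
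$j$th query is \emph{idle} if $i_j$ is a constraint index and
$y_j=s_j$. A query which is not idle is a \emph{hit} if
$y_j=R_{i_j}x$, and a \emph{miss} otherwise. On an instance $\omega$,
every query whose index is outside $I_B$ is idle.

\begin{lemma}
\label{l:3}
Let $z$ be a stationary state of a sound scheme on an instance
$\omega\in\Omega_\delta$. Then the iteration from $z$ contains a hit
for every index in $I_B$.
\end{lemma}

\begin{proof}
Let $(x,v^*)$ be the output, and let $(x,y^*)$ be a Kuhn--Tucker pair
satisfying \eqref{e:v}. If another solvable instance gives the same
answers to the queries of this iteration, then $z$ is stationary for
it with the same output. Hence $(x,v^*)$ solves that instance too.

Suppose that a cost index $\xi$ has no hit. Choose a smooth compactly
supported function $\beta$ which equals $1$ near $x(\xi)$ and
vanishes near all the answers with index $\xi$. For small
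$t\in\RR^d$, adding $\beta\scal{t}{\cdot}$ to $\omega_\xi$ keeps us
in $\Omega_\delta$ and changes no answer. Therefore
\[
-\pi(\xi)v^*(\xi)-\nabla\varphi_\xi^\omega(x(\xi))-t
\in N_{C(\xi)}x(\xi)
\]
for all small $t$, and this cone has nonempty interior. It follows
that $\xi\in B$, that $U(\xi)=\RR^d$, and, by \eqref{e:supp}, that
$\nabla\varphi_{\xi'}^\omega$ is constant on a nonempty open set.
Since $d\geq2$, this contradicts the lower bound on its Hessian.

Suppose now that $\xi\in B$ and that $\xi'$ has no hit. Replace
$K(\xi)$ by the larger set
\[
\widetilde K=\{y\in U(\xi)\mid
\scal{s_j-y_j}{y-y_j}\leq0\text{ for every miss $j$ with index }\xi'\}.
\]
No answer changes. The new instance is solvable, because $\widehat x$
is still a Slater point. For each such miss, $y_j\neq R_{\xi'}x$ is
the only maximizer of $\scal{s_j-y_j}{\cdot}$ over $K(\xi)$. Thus
$R_{\xi'}x$ is interior to $\widetilde K$, and \eqref{e:1} for the
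new instance gives
$-\pi(\xi)v^*(\xi)=\nabla\varphi_\xi^\omega(x(\xi))=y_\xi^*$. By
\eqref{e:v}, $y_{\xi'}^*=0$, contrary to Lemma~\ref{l:2}.
\end{proof}

\begin{proposition}
\label{p:1}
Consider a sound scheme with memory less than $D(B)$. The instances
$\omega$ on which it has a stationary state form a meager subset of
$\Omega_\delta$.
\end{proposition}

\begin{proof}
For a query which is not idle, define a \emph{location} $\ell_j$ and
a vector $c_j$ by
\[
(\ell_j,c_j)=
\begin{cases}
\bigl(y_j,\;(s_j-y_j)/\gamma_j\bigr),
&\text{if $i_j$ is a cost index};\\
\bigl((s_j-y_j)/\norm{s_j-y_j},\;y_j\bigr),
&\text{if $i_j$ is a constraint index}.
\end{cases}
\]
In both cases, using \eqref{e:supp} for the second,
\begin{equation}
\label{e:loc}
y_j=J_{\gamma_jM_{i_j}^\omega}s_j
\quad\Longleftrightarrow\quad
\nabla\varphi_{i_j}^\omega(\ell_j)=c_j.
\end{equation}

\emph{Step 1: A countable covering.}
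A \emph{pattern} consists of a mode $\kappa$, a finite sequence of
query rules with indices $i_1,\ldots,i_p$, a label (idle, hit, or
miss) for each of them, and a compact box
\[
\Gamma\subset\St_\kappa\times Z_B^\perp\times
X_{i_1}\times\cdots\times X_{i_p}
\]
whose vertices are rational in fixed bases. We regard $s_j$,
$\gamma_j$, $\ell_j$, and $c_j$ as functions of
$(z,x^0,y_1,\ldots,y_p)\in\Gamma$, and we require the following.
\begin{itemize}
\item
All the rules are defined on $\Gamma$. For each constraint query not
labeled idle, $s_j\neq y_j$ throughout $\Gamma$.
\item
Hits and misses have indices in $I_B$, and each index in $I_B$ has a
hit.
\item
For each $i\in I_B$, let $H_i$ be the union of the sets
$\ell_j(\Gamma)$ over the hits with index $i$, and let $H_i'$ be the
corresponding union over the misses. These two compact sets are
disjoint.
\end{itemize}
There are countably many patterns. We say that
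$\omega\in\Omega_\delta$ \emph{realizes} a pattern if some point of
$\Gamma$ satisfies
\begin{equation}
\label{e:real}
\begin{cases}
y_j=s_j&\text{for every idle }j;\\
y_j=R_{i_j}x^0+Q_{i_j}s_j&\text{for every hit }j;\\
\nabla\varphi_{i_j}^\omega(\ell_j)=c_j
&\text{for every hit and every miss }j.
\end{cases}
\end{equation}
Since $\Gamma$ is compact, the set of such $\omega$ is closed in
$\Omega_\delta$.

Suppose that $\omega$ has a stationary state $z$, with output
$(x,v^*)$ and associated Kuhn--Tucker pair $(x,y^*)$. This pair is
supported by $B$. Take the rules and labels of the iteration from
$z$, and put $x^0=\proj_{Z_B^\perp}x$. For a hit with a cost index
$\xi$ we have $s_j-y_j=\gamma_jy_\xi^*$, so
$Q_\xi s_j=Q_\xi y_j$ by Lemma~\ref{l:1}\ref{l:1ii}. For a constraint
index this identity is trivial. The second part of
Lemma~\ref{l:1}\ref{l:1ii} then gives the middle line of
\eqref{e:real}. The other two lines hold by definition and by
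\eqref{e:loc}. Every index in $I_B$ has a hit by Lemma~\ref{l:3}.
Finally, the location of a query determines its answer, so a hit and
a miss with the same index have different locations. A sufficiently
small box around $(z,x^0,y_1,\ldots,y_p)$ therefore completes a
pattern which $\omega$ realizes.

\emph{Step 2: Each set of the covering has empty interior.}
Suppose that a pattern is realized by all the instances in a
neighborhood of some $\omega\in\Omega_\delta$. For each $i\in I_B$,
choose a smooth function $\beta_i$ equal to $1$ near $H_i$ and to $0$
near $H_i'$. For a cost index, we take it with compact support. For a
constraint index, we define it on the unit sphere and extend it to be
constant along rays. For $t\in G_B$, put
$\omega^t=(\omega_i+\beta_i\scal{t_i}{\cdot})_{i\in I_B}\in\Omega$.
Then $\omega^t$ realizes the pattern for all small $t$, and
\begin{equation}
\label{e:shift}
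\nabla\varphi_i^{\omega^t}=\nabla\varphi_i^\omega+t_i
\;\text{ on }H_i,
\qquad
\nabla\varphi_i^{\omega^t}=\nabla\varphi_i^\omega
\;\text{ on }H_i'.
\end{equation}
Take a point of $\Gamma$ at which \eqref{e:real} holds for
$\omega^t$. By \eqref{e:loc} and \eqref{e:shift},
\[
y_j=
\begin{cases}
s_j,&\text{if $j$ is idle};\\
R_{i_j}x^0+Q_{i_j}s_j,&\text{if $j$ is a hit};\\
J_{\gamma_jM_{i_j}^\omega}s_j,&\text{if $j$ is a miss}.
\end{cases}
\]
This recursion does not involve $t$. The mapping
$(s,\gamma)\mapsto J_{\gamma M}s$ is locally Lipschitz for every
maximally monotone $M$, since it is nonexpansive in $s$ and
$\norm{J_{\gamma M}s-J_{\mu M}s}\leq
|1-\mu/\gamma|\,\norm{s-J_{\gamma M}s}$
\cite[Proposition~23.31]{BC}. Thus the recursion expresses
$(y_1,\ldots,y_p)$ as a fixed locally Lipschitz function of
$(z,x^0)$, defined on an open set. Moreover, if $j$ is the first hit
with index $i$, then
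\[
t_i=c_j-\nabla\varphi_i^\omega(\ell_j).
\]
Consequently, a neighborhood of $0$ in $G_B$ is contained in the
image of an open subset of $\St_\kappa\times Z_B^\perp$ under a
locally Lipschitz mapping. However, Lemma~\ref{l:1}\ref{l:1i} gives
\[
\dim\St_\kappa+\dim Z_B^\perp<D(B)+\dim X-\dim Z_B=\dim G_B,
\]
so this image has Lebesgue measure zero. This contradiction shows
that each set of the covering is nowhere dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}\ref{t:1i}]
An exact or convergent scheme is sound, and it has a stationary state
on every instance in $\Omega_\delta$. By Baire's theorem,
$\Omega_\delta$ is not meager. Proposition~\ref{p:1} thus shows that
the memory is at least $D(B)$, for every independent set $B$.
\end{proof}

A linear scheme pays more, because the directions needed for
different instances must all fit in the range of one linear operator.

\begin{proposition}
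\label{p:2}
Every exact linear scheme has memory at least $D(\Xi)$.
\end{proposition}

\begin{proof}
We use the notation of Lemma~\ref{l:1} with $B=\Xi$, and we label the
queries by their indices. They have the form $s=Ez+Ly$, where $E$ is
linear and $L$ is strictly block lower triangular in the order of the
queries. With $u_i=(s_i-y_i)/\gamma_i\in M_iy_i$, we get
\begin{equation}
\label{e:E}
Ez=(\Id-L)y+(\gamma_iu_i)_{i\in I_\Xi}.
\end{equation}

Let $x\in Z_\Xi$, and let $y^*\in\ker R^*$ have at most one nonzero
constraint component. Note that $R_{\xi'}x=0$ for every $\xi$.
Consider the instance
\[
M_\xi\colon a\mapsto y_\xi^*+a-R_\xi x,
\qquad
K(\xi)=\{b\in U(\xi)\mid\scal{y_{\xi'}^*}{b}\leq0\}.
\]
Its only Kuhn--Tucker pair is $(x,y^*)$, by strong monotonicity and
because at most one constraint is present. Take a stationary state.
As in Lemma~\ref{l:3}, we alter the instance without changing the
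answers, this time using exactness on all instances.
\begin{itemize}
\item
Replacing $K(\xi)$ by $\{y_{\xi'}\}$ shows that
$y_{\xi'}=R_{\xi'}x$.
\item
We may replace $M_\xi$ by $a\mapsto u_\xi+F(a-y_\xi)$ for any matrix
$F$ near $\Id$. If $y_\xi\neq R_\xi x$, the resulting values at
$R_\xi x$ fill an open set. This is incompatible with \eqref{e:1},
since $N_{C(\xi)}x(\xi)$ lies in a line and $d\geq2$. Hence
$y_\xi=R_\xi x$ and $u_\xi=y_\xi^*$.
\item
The vector $u_{\xi'}$ is a nonnegative multiple of $y_{\xi'}^*$. If
$u_{\xi'}=0$, replacing $K(\xi)$ by $U(\xi)$ shows that
$y_{\xi'}^*=0$.
\end{itemize}
By Lemma~\ref{l:1}\ref{l:1ii}, the pairs $(x,u)$ so obtained lie in
$Z_\Xi\times\ker Q$. Let $Y$ be their span. It contains all the pairs
$(x,y^*)$ as above whose constraint components vanish, and these form
a space of dimension $\dim Z_\Xi+\dim\VV^\perp$. Furthermore, each
vector of $U(\xi)$ occurs as $y_{\xi'}^*$ (take
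$y_\xi^*=-y_{\xi'}^*$ and the other components zero). Hence the
constraint components of the elements of $Y$ fill
$\bigoplus_\xi U(\xi)$. By Lemma~\ref{l:1}\ref{l:1i},
$\dim Y\geq D(\Xi)$.

By \eqref{e:E}, the linear operator
$(x,u)\mapsto(\Id-L)Rx+(\gamma_iu_i)_i$ maps $Y$ into $\ran E$. It
remains to see that it is injective on $Z_\Xi\times\ker Q$. Let
$(x,u)$ be in its kernel. If $x\neq0$, the first index at which $Rx$
is nonzero is a cost index $\xi$, and there
$R_\xi x+\gamma_\xi u_\xi=0$. This is impossible, since
$R_\xi x\in Z_\Xi(\xi)$ and $u_\xi\perp Z_\Xi(\xi)$. Thus $x=0$, and
then $u=0$.
\end{proof}

\section{Attaining the bounds}
\label{sec:5}

We first encode the Kuhn--Tucker pairs supported by a set $B$ in a
space of dimension $D(B)$.

\begin{lemma}
\label{l:4}
Let $B\subset\Xi$. There exist a total order on $I_B$ and a strictly
block lower triangular operator $L$ on $G_B$ such that
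$R^*LR=R^*(\Id-Q)R$.
\end{lemma}

\begin{proof}
Order $\Xi$ arbitrarily, and let $\eta(\xi)$ be as in
Lemma~\ref{l:1}\ref{l:1iii}. For $\xi\in B$, insert $\xi'$ just
before $\xi$ if $\eta(\xi)$ is defined and precedes $\xi$, and just
after $\xi$ otherwise. Set $F_i=\ran(R_i^*(\Id-Q_i))$.

We have $F_{\xi'}\subset\ran R_\xi^*$. Next, $Z_B(\xi)^\perp$ equals
$P(\xi)^\perp+U(\xi)$ if $\xi\in B$, and $P(\xi)^\perp$ otherwise.
Hence $F_\xi\subset\ran R_{\eta(\xi)}^*+\ran R_{\xi'}^*$, where the
first term is omitted if $P(\xi)=\RR^d$ and the second if
$\xi\notin B$. In every case, there are therefore linear operators
$T_{ji}\colon X_i\to X_j$ such that
\[
R_i^*(\Id-Q_i)R_i=\sum_jR_j^*T_{ji}R_i,
\]
where either all the indices $j$ follow $i$ or all of them precede
$i$. In the first case, the right-hand side has the form $R^*L_iR$
with $L_i$ strictly block lower triangular. In the second case its
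adjoint has this form, and the left-hand side is self-adjoint. Take
$L=\sum_{i\in I_B}L_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}\ref{t:1ii} and \ref{t:1iv}]
Let $B\subset\Xi$, let $L$ be as in Lemma~\ref{l:4}, and put
$\St_B=\ker R^*+\ran Q$. By Lemma~\ref{l:1}, this sum is orthogonal
and $\dim\St_B=D(B)\geq1$. Given $z\in\St_B$, compute, in the order
of $I_B$,
\[
y_i=J_{M_i}\bigl(z_i+(Ly)_i\bigr).
\]
Set $y^*=z+Ly-y$ and $x=(R^*R)^{-1}R^*y$. With one query for each
remaining constraint, compute the residual
\begin{equation}
\label{e:rho}
\rho_B(z)=\norm{y-Rx}+\norm{R^*y^*}
+\sum_{\xi\notin B}\norm{R_{\xi'}x-\proj_{K(\xi)}R_{\xi'}x}.
\end{equation}
The residual and $\out(x,y^*)$ are continuous functions of $z$. Since
$y_i^*\in M_iy_i$, the equation $\rho_B(z)=0$ implies that $(x,y^*)$
is a Kuhn--Tucker pair supported by $B$.

Conversely, given such a pair, put
\begin{equation}
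\label{e:enc}
z=y^*+(\Id-L)Rx.
\end{equation}
Lemma~\ref{l:4} gives $R^*(z-QRx)=0$, so $z\in\St_B$. By induction
along $I_B$, the computation above returns $y=Rx$. Hence
$\rho_B(z)=0$.

Let the output be $\out(x,y^*)$, and let the new state be
$z+\rho_B(z)e_B$, where $e_B$ is a fixed nonzero vector of $\St_B$.
If the modes are the maximal independent sets, this frugal scheme is
exact by Lemma~\ref{l:1}\ref{l:1v}, and its memory is $D^\star$. If
the only mode is $B=\Xi$, it is exact and linear with memory
$D(\Xi)$. Together with Proposition~\ref{p:2}, this proves
\ref{t:1iv}.
\end{proof}

The update just used serves only to single out the stationary states.
To obtain convergence, let $\widehat U(\xi)$ be the smallest
coordinate subspace containing $U(\xi)$. Until the end of the proof
of Proposition~\ref{p:3}, we use $\widehat U(\xi)$ in place of
$U(\xi)$ in the definitions of $X_{\xi'}$, $R_{\xi'}$, $K(\xi)$, and
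$M_{\xi'}$. Independence still refers to $(U(\xi))_{\xi\in\Xi}$. The
Kuhn--Tucker pairs are unchanged, and each new projector costs one
call to the old one. Every $R_i$ now restricts $x$ to a set
$\Lambda_i$ of variables, and we identify $X_i$ with
$\RR^{\Lambda_i}$.

Fix a maximal independent set $B$ and a total order on $I_B$. For
$\lambda\in\Lambda$, let
$I(\lambda)=\{i\in I_B\mid\lambda\in\Lambda_i\}$ and
$n_\lambda=\card I(\lambda)$. Define
\begin{equation}
\widehat\St_B=\Bigl\{z\in G_B\Bigm|
\sum_{i\in I(\lambda)}z_{i,\lambda}=0
\text{ whenever }n_\lambda\geq2\Bigr\}.
\end{equation}
Let $\Xi_B$ be the set of those $\xi\notin B$ for which
$U(\xi)\neq\{0\}$. For such $\xi$, Lemma~\ref{l:1}\ref{l:1iv} gives
$\widehat U(\xi)\subset P(\xi)^\perp$. Thus $\eta(\xi)$ is defined,
and the variables in $\Lambda_{\xi'}$ belong to both $\xi$ and
$\eta(\xi)$. Denote these two scenarios by $\xi^-<\xi^+$. Given
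$z\in\widehat\St_B$, compute
\begin{equation}
\label{e:sweep}
\begin{array}{l}
\text{for each }i\in I_B\text{, in increasing order}\\
\left\lfloor
\begin{array}{l}
\displaystyle
s_{i,\lambda}=z_{i,\lambda}
+\frac{2}{n_\lambda-1}\sum_{j\in I(\lambda),\,j<i}y_{j,\lambda}
-\sum_{\xi\in\Xi_B,\,\xi^+=i}g_{\xi,\lambda}
\quad(\lambda\in\Lambda_i)\\[3ex]
y_i=J_{M_i}s_i;\quad y_i^*=s_i-y_i\\[1ex]
g_\xi=(2m)^{-1}\bigl(y_i-\proj_{C(\xi)}y_i\bigr)
\quad\text{for each $\xi\in\Xi_B$ such that $\xi^-=i$}.
\end{array}
\right.
\end{array}
\end{equation}
The middle term of $s_{i,\lambda}$ is absent if $n_\lambda=1$. Since
$g_\xi\in U(\xi)$, we regard it as a vector indexed by
$\Lambda_{\xi'}$ and extended by zero. Finally, set
\begin{equation}
x_\lambda=\frac1{n_\lambda}\sum_{i\in I(\lambda)}y_{i,\lambda}
\qquad\text{and}\qquad
r_{i,\lambda}=
\begin{cases}
y_{i,\lambda}-x_\lambda,&\text{if }n_\lambda\geq2;\\
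z_{i,\lambda}-y_{i,\lambda},&\text{if }n_\lambda=1.
\end{cases}
\end{equation}
Each index is queried once. The vectors $x$, $y^*$,
$g=(g_\xi)_{\xi\in\Xi_B}$, and $r\in\widehat\St_B$ depend
continuously on $z$.

\begin{lemma}
\label{l:5}
The computation \eqref{e:sweep} has the following properties.
\begin{enumerate}
\item\label{l:5i}
If $\Delta$ denotes the difference between the values at two states,
then
$\scal{\Delta r}{\Delta z}\geq\frac12\norm{\Delta r}^2
+\norm{\Delta g}^2$.
\item\label{l:5ii}
If $r(z)=0$ and $g(z)=0$, then $(x,y^*)$ is a Kuhn--Tucker pair
supported by $B$. Conversely, every such pair is obtained from a
state at which $r$ and $g$ vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:5i}: For $n\geq2$ real numbers $a_1,\ldots,a_n$ with mean
$\overline a$,
\[
\sum_ia_i^2-\frac2{n-1}\sum_{j<i}a_ia_j
=\frac n{n-1}\sum_i(a_i-\overline a)^2.
\]
At each variable with $n_\lambda\geq2$, we apply this to the numbers
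$\Delta y_{i,\lambda}$ and use $\sum_i\Delta z_{i,\lambda}=0$. At
each variable with $n_\lambda=1$, we use the identity
$\Delta y\,(\Delta z-\Delta y)=\Delta r\,\Delta z-(\Delta r)^2$.
Monotonicity of the operators $M_i$ then yields
\begin{equation}
\label{e:mono}
0\leq\scal{\Delta y}{\Delta y^*}
\leq\scal{\Delta r}{\Delta z}-\norm{\Delta r}^2
-\sum_{\xi\in\Xi_B}\scal{\Delta y_{\xi^+}}{\Delta g_\xi}.
\end{equation}
The operator $\Id-\proj_{C(\xi)}$ is firmly nonexpansive, and
$y_{\xi^+}-y_{\xi^-}$ agrees with $r_{\xi^+}-r_{\xi^-}$ on
$\Lambda_{\xi'}$. Hence
\[
\scal{\Delta y_{\xi^+}}{\Delta g_\xi}
\geq2m\norm{\Delta g_\xi}^2
-\sqrt2\,\norm{\Delta r}\,\norm{\Delta g_\xi}
\geq m\norm{\Delta g_\xi}^2-\frac1{2m}\norm{\Delta r}^2.
\]
Substituting these at most $m$ inequalities into \eqref{e:mono} gives
the claim.

\ref{l:5ii}: Suppose that $r=0$ and $g=0$. Then $y=Rx$. If
$n_\lambda\geq2$, then
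$\sum_is_{i,\lambda}=n_\lambda x_\lambda$, so that
$\sum_iy_{i,\lambda}^*=0$. If $n_\lambda=1$, then
$y_{i,\lambda}^*=r_{i,\lambda}=0$. Thus $R^*y^*=0$. For
$\xi\in\Xi_B$, we have $x(\xi^-)\in C(\xi)$ and
$x(\xi)-x(\xi^-)\in P(\xi)\subset U(\xi)^\perp$, whence
$x(\xi)\in C(\xi)$. This proves \eqref{e:KT}.

Conversely, let $(x,y^*)$ be a Kuhn--Tucker pair supported by $B$.
Put
\[
z_{i,\lambda}=y_{i,\lambda}^*+x_\lambda
-\frac{2\card\{j\in I(\lambda)\mid j<i\}}{n_\lambda-1}\,x_\lambda,
\]
omitting the last term if $n_\lambda=1$. Then $z\in\widehat\St_B$. An
induction along $I_B$ gives $y=Rx$ and $g=0$, and it follows that
$r=0$.
\end{proof}

\begin{proposition}
\label{p:3}
Let $(B_\kappa)_{\kappa\in\NN}$ run periodically through the maximal
independent sets. In mode $\kappa$, at a state
$z\in\widehat\St_{B_\kappa}$, perform \eqref{e:sweep} with
$B=B_\kappa$, output $\out(x,y^*)$, and move to
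\begin{equation}
\label{e:switch}
\begin{cases}
(\kappa,z-r/2),&\text{if }\norm{z}\leq\kappa\text{ and }
\norm{g}^2\leq\kappa\norm{r};\\
(\kappa+1,0),&\text{otherwise}.
\end{cases}
\end{equation}
This frugal scheme is exact and convergent. On a solvable instance,
the computed pairs $(x,y^*)$ converge to a Kuhn--Tucker pair
supported by the set $B_\kappa$ of the final mode.
\end{proposition}

\begin{proof}
At a stationary state, $r=0$, and the test in \eqref{e:switch} then
gives $g=0$. By Lemma~\ref{l:5}\ref{l:5ii}, the output is a solution.
By Lemma~\ref{l:5}\ref{l:5i}, in each mode the operators $r/2$ and
$\Id-r/2$ are firmly nonexpansive.

Now let the instance be solvable. Lemmas~\ref{l:1}\ref{l:1v} and
\ref{l:5}\ref{l:5ii} provide a maximal independent set $B$ and a
point $\overline z\in\widehat\St_B$ at which $r$ and $g$ vanish.
Suppose that the mode changes infinitely often. Then the scheme
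enters, with $z=0$, a mode $\kappa\geq2\norm{\overline z}$ such that
$B_\kappa=B$. As long as it stays there, nonexpansiveness gives
$\norm{z-\overline z}\leq\norm{\overline z}$. Consequently,
\[
\norm{z}\leq\kappa
\qquad\text{and}\qquad
\norm{g(z)}^2\leq\scal{r(z)}{z-\overline z}\leq\kappa\norm{r(z)}.
\]
Thus it never leaves this mode, a contradiction.

The mode is therefore eventually constant. From then on, the states
form a bounded orbit of a firmly nonexpansive operator on a Euclidean
space. A nonexpansive operator with a bounded orbit has a fixed point
\cite{BP}, and the orbits of a firmly nonexpansive operator with a
fixed point converge to fixed points \cite[Section~5.2]{BC}. At the
limit we have $r=0$, and the test holds by continuity. The limit is
thus stationary. The remaining claims follow from continuity and
Lemma~\ref{l:5}\ref{l:5ii}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}\ref{t:1iii}]
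If every $U(\xi)$ is a coordinate subspace, then $\dim Z_B$ is the
number of variables with $n_\lambda=1$. Hence
$\dim\widehat\St_B=\dim G_B-\dim X+\dim Z_B=D(B)$, and the scheme of
Proposition~\ref{p:3} has memory $D^\star$.

In general, we return to the original spaces $X_i$ and use that
scheme as an inner loop. Started at $(\kappa,z)=(0,0)$, it generates
sets $B^n$ and pairs $(x^n,y^{*n})$, where
$y_{\xi'}^{*n}\in U(\xi)$ by \eqref{e:U}. With the operators $R$ and
$L$ of Lemma~\ref{l:4} for $B^n$, put
\begin{equation}
\label{e:seq}
z^n=\proj_{\St_{B^n}}\bigl(y^{*n}+(\Id-L)Rx^n\bigr).
\end{equation}
On a solvable instance, $B^n$ is eventually constant and, by
\eqref{e:enc}, $z^n$ converges to a point at which the residual
\eqref{e:rho} vanishes.

We keep the states and outputs of the scheme in
Theorem~\ref{t:1}\ref{t:1ii}, but change its update. If
$\rho_B(z)=0$, it stays at $(B,z)$. Otherwise it generates the
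sequence \eqref{e:seq} from its beginning, and moves to the first
term $(B^n,z^n)$ whose residual is at most $\rho_B(z)/2$. Only
countably many query rules occur, all of them linear. On a solvable
instance the search stops. The stationary states are those with zero
residual, so the scheme is exact. Finally, unless it reaches a
stationary state, it selects strictly increasing values of $n$ at
successive iterations. Its states and outputs therefore converge as
required.
\end{proof}

\section{Application: Memory counts for standard models}
\label{sec:6}

For unstructured constraints, $D^\star$ is given by a matching
number.

\begin{corollary}
\label{c:1}
Suppose that $U(\xi)=\RR^d$ for every $\xi\in\Xi$. Let $\nu$ be the
largest number of scenarios that can be matched with distinct
variables belonging to them. Then
\[
D^\star=\dim\VV^\perp+d\nu
\qquad\text{and}\qquad
D(\Xi)=\dim\VV^\perp+dm.
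\]
In particular, an exact linear scheme can have the least possible
memory if and only if $\nu=m$.
\end{corollary}

\begin{proof}
If $B$ can be matched, the corresponding coordinate vectors show that
it is independent. Conversely, if $(R_\xi^*e_\xi)_{\xi\in B}$ is
linearly independent, the matrix with these columns has a nonzero
minor of order $\card B$. A nonzero term in the expansion of this
minor is a matching. Next, $w(\xi)=d-\dim P(\xi)$. Hence
$D(B)=\dim\VV^\perp+d\card B$ whenever $B$ contains every scenario
which has a private variable. This applies to $\Xi$ and, by
Lemma~\ref{l:1}\ref{l:1iv}, to every maximal independent set.
\end{proof}

\begin{example}[one stage]
In Corollary~\ref{c:1}, let $N=1$. We seek a zero of a sum of $m$
monotone operators and $m$ normal cone operators on $\RR^d$. Here
\[
D^\star=\bigl(m-1+\min\{m,d\}\bigr)d,
\]
and this value is attained by a frugal convergent scheme. When $m>d$,
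it is less than the dimension $(2m-1)d$ of the methods with minimal
lifting for $2m$ operators in \cite{MT}.
\end{example}

\begin{example}[two stages]
In Corollary~\ref{c:1}, let $N=2$, and let the stage-$2$ nodes
contain $m_1,\ldots,m_q$ scenarios. Then
$\nu=\min\{m,\,d_1+\sum_j\min\{m_j,d_2\}\}$. When $\nu=m$, the
dimension $2md-\dim\VV$ obtained from \cite{BB} is thus optimal among
all exact or convergent schemes. The tree used in the experiments of
\cite{Bui} has $d_1=d_2=150$ and $50$ nodes with $40$ scenarios each.
For that tree, $\nu=m$ and $D^\star=1{,}192{,}350$, while the fully
activated algorithm of \cite{Bui} carries $1{,}200{,}000$ numbers. It
is within $0.7\%$ of the optimum.
\end{example}

\begin{example}[recourse constraints]
Let $N=2$ and $m\geq2$, and suppose that the stage-$2$ nodes are
singletons. Suppose that each constraint requires
$T(\xi)x_{[1]}(\xi)+W(\xi)x_{[2]}(\xi)$ to lie in a closed convex
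set, where the matrices are known and $W(\xi)$ has full row rank. We
can take $U(\xi)=\ran\,[\,T(\xi)\;\;W(\xi)\,]^*$. Since $W(\xi)^*$ is
injective, $w(\xi)=0$. Hence $D^\star=D(\varnothing)=md-d_1$, and
separate projections cost no memory at all.
\end{example}

\begin{remark}[scope]
Theorem~\ref{t:1} counts the real numbers kept between iterations by
a method that returns both $x$ and $v^*$. It does not count the
workspace within an iteration, and it does not cover methods with
vanishing step sizes. The schemes of Section~\ref{sec:5} show that
the bound is attained, but we claim nothing about their speed. In
particular, \eqref{e:switch} may visit exponentially many independent
sets. For subspaces $U(\xi)$ which are not coordinate subspaces, we
have attained $D^\star$ by a frugal scheme and by a convergent one.
We have not determined whether a single scheme can always be both.
\end{remark}

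\end{document}
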